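# Abstract Model Repair: Counterexamples and Short Proofs of Corrected Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a Kripke Modal Transition System and a CTL formula $\phi$ that it does not satisfy, the *AbstractRepair* algorithm of Chatzieleftheriou, Bonakdarpour, Katsaros and Smolka searches for a modified system that does. Its main theorems assert soundness for full CTL and completeness for a fragment called *mr*-CTL. We show that both are false as published, already on two-state models. We then prove that both hold when the same algorithm is run on an equivalent formula $\phi^*$ of linear size. Every returned model then satisfies $\phi$, for every CTL formula, and a model is returned for every satisfiable conjunction-free *mr*-CTL formula. These results rest on a stated reading of the pseudocode, which fills its gaps and corrects two misprints. The soundness proof consists of one syntactic lemma and a three-line deduction.

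## 1. Introduction

Given a model $M$, a state $s$ and a temporal formula $\phi$ that does not hold at $s$, *model repair* asks for a modified model in which it does. Chatzieleftheriou, Bonakdarpour, Katsaros and Smolka [6] proposed to repair a three-valued abstraction of $M$, using a recursive algorithm called *AbstractRepair*. They state two theorems about it. *Soundness* [6, Theorem 6.2] says that any returned model satisfies $\phi$. *Semi-completeness* [6, Theorem 6.4] says that such a model is returned whenever $\phi$ is a satisfiable *mr*-CTL formula.

The published argument consists of three structural inductions, each of which treats two of the eight temporal operators and leaves the others to the reader. It assumes that a subformula, once true, stays true during later edits. This can fail, and so can both theorems. We therefore cannot prove the statements as published. We prove them with one change: the algorithm is given an equivalent formula.

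The algorithm carries a set of *constraints*, which it checks before accepting a candidate. To repair a conjunction, it repairs one conjunct and then repairs the other with the first as a constraint. On the input $\phi\wedge\phi$, it therefore checks its own answer. Soundness for this input requires no knowledge of what the individual edits achieve.

Our contributions are the following. The positive results use conventions (R1)–(R4) of Section 3.2.

- We refute both published theorems with two-state examples.
- We prove soundness for full CTL, with arbitrary constraints, on the input $\phi^*$. This is $\phi\wedge\phi$, with a redundant disjunct added for certain until formulas. As in [6, Theorem 6.2], the claim concerns runs that return a model.
- We prove completeness on the same input for conjunction-free *mr*-CTL, and show that the restriction on conjunction is necessary.
- We identify fragments, without nesting or universal or negated untils, on which the published statements hold for the original input.

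*Organization.* Sections 2 and 3 describe the models and the algorithm. Section 4 contains the counterexamples and Section 5 the proofs. Section 6 discusses earlier work, and Section 7 concludes.

## 2. Kripke Modal Transition Systems

A *literal* is an atomic proposition $p$ or its negation $\neg p$.

**Definition 2.1.** A *Kripke Modal Transition System* (KMTS) is a tuple $M=(S,R_{must},R_{may},L)$, where $S$ is a finite set of states, $R_{must}\subseteq R_{may}\subseteq S\times S$, and $L$ assigns to each state a set of literals with no complementary pair.

Initial states play no role here and are omitted. We use the three-valued semantics of CTL [8], [6, Def. 2.3]. We write $(M,s)\models\phi$, and call $s$ a *$\phi$-state*, when $\phi$ has the value *true* at $s$. Every state counts as reachable from itself.

**Definition 2.2.** The constants and the connectives $\wedge,\vee$ have their usual truth conditions. A literal holds at $s$ if it belongs to $L(s)$. For formulas $a$ and $b$:

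- $AXa$ holds at $s$ if every may-successor of $s$ is an $a$-state, and $EXa$ if some must-successor is.
- $AGa$ holds at $s$ if every state may-reachable from $s$ is an $a$-state, and $EFa$ if some must-reachable state is.
- $AFa$ holds at $s$ if every infinite may-path from $s$ contains an $a$-state, and $EGa$ if some infinite must-path from $s$ consists of $a$-states.
- $A[aUb]$ holds at $s$ if every infinite may-path from $s$ begins with zero or more $a$-states followed by a $b$-state, and $E[aUb]$ if some finite must-path from $s$ does.

A negation holds where the negated formula has the value *false*. By the usual dualities, negations can be pushed inwards until they reach a proposition or an until. We take all formulas to be in this *normal form*. About negated untils we need only two facts, which follow directly from the falsity clauses of the semantics:

$$EG\neg q \text{ implies } \neg A[pUq], \qquad AG\neg q \text{ implies } \neg E[pUq]. \tag{1}$$

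**Definition 2.3** ([6, Def. 6.3]). The formulas of *mr*-CTL are generated by $\neg$ and $\vee$ from the constants, the propositions, and $AXp$, $EXp$, $AFp$, $EFp$, $AGp$, $EGp$, $A[pUq]$, $E[pUq]$, where $p,q$ are propositions. Such a formula is *conjunction-free* if its normal form contains no $\wedge$.

The text of [6] describes *mr*-CTL as excluding conjunction, although the grammar can express it through De Morgan's law. Theorem 5.6 treats the conjunction-free reading and Proposition 4.3 the unrestricted one.

**Definition 2.4.** A formula is *basic* if it is one of $a$, $AXa$, $EXa$, $AFa$, $EFa$, $AGa$, $EGa$, $E[aUb]$, for literals $a,b$. It is *exceptional* if it is one of $A[pUq]$, $\neg A[pUq]$, $\neg E[pUq]$, for propositions $p,q$.

The normal form of a conjunction-free *mr*-CTL formula is thus a disjunction of constants, basic formulas and exceptional formulas.

*Example.* Our running example $M_0$ has states $s,t$, with $L(s)=\{\neg p\}$, $L(t)=\{p\}$ and $R_{must}=R_{may}=\{(s,t),(t,s)\}$. The formula $AXp$ is true at $s$ and false at $t$. Hence $EX\,AXp$ is false at $s$.

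## 3. The Abstract Model Repair Algorithm

We write $\mathit{Repair}(M,s,\phi,C)$ for *AbstractRepair*. Here $C$ is a set of pairs $(t,\chi)$ of a state and a formula, and $M\models C$ means that $(M,t)\models\chi$ for each pair. A terminating call returns a KMTS or *fails*.

### 3.1. Basic Repair Operations

Each call works on a current model by the following steps.

- **link**$(t,u)$ adds $(t,u)$ to both transition relations.
- **new** $n$ adds an isolated state $n$ with an empty label.
- **close**$(n)$ performs link$(n,n)$ if $n$ has no successor.
- **fix**$(t,a)$ replaces the current model $N$ by the output of $\mathit{Repair}(N,t,a,C)$.
- **ensure**$(t,a)$ performs fix$(t,a)$ unless $t$ is an $a$-state.
- **test** checks that the current model satisfies $C$.

A deleted may-transition is deleted from both relations. An added may-transition may also become a must-transition, which will not matter.

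### 3.2. Primitive Functions

The pseudocode of [6] leaves some points open. We read it as follows, using its algorithm and line numbers.

- **(R1)** If $\phi$ already holds at $s$, the call returns $M$ when $M\models C$ and fails otherwise. The input specification excludes such calls, but Algorithm 4 makes them. The rule agrees with what Algorithm 2 does for literals.
- **(R2)** A call fails if there is no branch for its formula (a negated until) or no assigned model to return (line 15 of Algorithm 11).
- **(R3)** The "maximal paths" of Algorithms 8 and 9 are infinite paths, represented as lassos. The paths of Algorithms 11 and 12 start at $s$. The loops over paths in Algorithms 8, 11 and 12, whose guards never change, scan once the finitely many paths or lassos without a repeated transition.
- **(R4)** Line 23 of Algorithm 7 extends the current model, and line 11 of Algorithm 10 extends the input model. Each of these lines misprints one model for the other.

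If $\phi$ does not hold at $s$, Algorithm 1 fails on the constant *false* and otherwise selects a row of Table 1. The numbered items are *attempts*, one for each choice of the states or path named. Attempts are tried in order, each starting from the input model, or from the result of the initial ensure if there is one. An attempt is dropped when one of its calls or tests fails. The first attempt to finish supplies the output, and the call fails if none does.

**Table 1.** The primitive functions of [6].

| Alg. | Formula | Action |
|---|---|---|
| 2 | literal $a$ | Add $a$ to $L(s)$ and remove its complement; test. |
| 3 | $a\vee b$ | Call $\mathit{Repair}(M,s,a,C)$ and $\mathit{Repair}(M,s,b,C)$. Return an output closest to $M$, failing if there is none. |
| 4 | $a\wedge b$ | Compute $M_1=\mathit{Repair}(M,s,a,C)$ and then $\mathit{Repair}(M_1,s,b,C\cup\{(s,a)\})$. Do the same with $a,b$ exchanged. Return a second-call output closest to $M$, failing if there is none. |
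| 5 | $AGa$ | ensure$(t,a)$ for $t=s$ and then for every may-reachable $t$; test. |
| 6 | $EXa$ | If there is an $a$-state: (i) for an $a$-state $t$, link$(s,t)$; test. Otherwise: (ii) for a must-successor $t$ of $s$, fix$(t,a)$. (iii) new $n$; link$(s,n)$; add a may-loop at $n$; fix$(n,a)$. |
| 7 | $AXa$ | (i) ensure$(t,a)$ for every may-successor $t$ of $s$. (ii) Delete the may-transitions from $s$ to non-$a$-states. If a successor remains, test. Otherwise add may-transitions from $s$ one at a time, until a test succeeds: first to the $a$-states, and last to a new state $n$ with a may-loop, after fix$(n,a)$. |
| 8 | $EGa$ | First ensure$(s,a)$. (i) For an infinite must-path of $a$-states, starting at any $t$, link$(s,t)$; test. (ii) For an infinite must-path from $s$ with no $a$-state other than $s$, fix$(t,a)$ at each of its other states $t$. (iii) new $n$; fix$(n,a)$; link$(s,n)$; close$(n)$; test. |
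| 9 | $AFa$ | While some infinite may-path from $s$ has no $a$-state, fix$(t,a)$ at a state $t$ of that path where the call succeeds, failing if there is none. |
| 10 | $EFa$ | (i) For a must-reachable $t$ and an $a$-state $u$, link$(t,u)$; test. (ii) For a must-reachable $t$, fix$(t,a)$. (iii) new $n$; fix$(n,a)$; link$(t,n)$ for a must-reachable $t$; close$(n)$; test. |
| 11 | $A[aUb]$ | First ensure$(s,a)$, obtaining $M_1$. For each finite may-path of $a$-states from $s$ whose last state has no may-successor satisfying $b$, try $\mathit{Repair}(M_1,t,b,C)$ at its non-$b$-states $t\ne s$ until one call succeeds, failing if none does. Return the last output so obtained. |
| 12 | $E[aUb]$ | First ensure$(s,a)$. (i) For a must-path of $a$-states from $s$ to some $t$, and a $b$-state $u$, link$(t,u)$; test. (ii) new $n$; fix$(n,b)$; link$(s,n)$; close$(n)$; test. |

None of our results depends on how "closest" is measured, or on the order in which states and paths are scanned.

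## 4. Counterexamples

**Proposition 4.1.** *The call $\mathit{Repair}(M_0,s,EX\,AXp,\emptyset)$ returns a model in which $EX\,AXp$ is false at $s$. Hence Lemma 6.1 and Theorem 6.2 of [6] are false.*

*Proof.* The only $AXp$-state of $M_0$ is $s$. Algorithm 6 therefore adds the must-transition $(s,s)$ at line 3. As $C$ is empty, it returns the result at line 5. In that model, both states have the $\neg p$-state $s$ as a must-successor. So $AXp$ is false everywhere, and $EX\,AXp$ is false at $s$. ∎

This run involves no choices and none of (R1)–(R4). The gap in [6] is in the $EX$ case of the induction: the target of the new transition satisfies the subformula in the old model, but it needs to do so in the new one.

**Proposition 4.2.** *There is a two-state KMTS that $\mathit{Repair}$, without constraints, does not repair for the satisfiable formula $A[pUq]$. Hence Theorem 6.4 of [6] is false, even for conjunction-free formulas.*

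*Proof.* Let $L(s)=\{p,\neg q\}$, $L(t)=\{\neg p,\neg q\}$ and $R_{must}=R_{may}=\{(s,t),(t,t)\}$. The formula is false at $s$, and labeling $s$ with $q$ would make it true. The only path of $p$-states is $[s]$, and $s$ has no successor satisfying $q$. Algorithm 11 skips the first state of the path, so it has nothing to try and fails at line 14. If one-state paths are disallowed, its loop is never entered and again nothing is repaired. ∎

**Proposition 4.3.** *Let $\alpha=AXp\wedge EXq$ and $\beta=AXp\wedge EX\neg q$. The formula $\alpha\wedge\beta$ is satisfiable and is the normal form of a formula of Definition 2.3. Without constraints, $\mathit{Repair}$ fails on it for a one-state KMTS.*

*Proof.* De Morgan's law and $EX\neg q\equiv\neg AXq$ put the formula in the grammar. It holds in the model with two states, labeled $\{p,q\}$ and $\{p,\neg q\}$, and all four must-transitions.

Let $M$ have one state $s$, labeled $\{p,q\}$, with a must-loop. Repairing $\alpha$ first leaves $M$ unchanged. Repairing $\beta$ then requires, in either order of its conjuncts, a repair of $EX\neg q$ in $M$ that preserves $\alpha$. There are two attempts. Relabeling $s$ destroys $EXq$. Adding a new successor destroys $AXp$, because the label of that state lacks $p$. So both fail.

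Repairing $\beta$ first replaces $q$ by $\neg q$ at $s$. The repair of $\alpha$ then fails by symmetry. ∎

## 5. Properties of the Algorithm

Throughout this section, $\mathit{Repair}$ is read according to (R1)–(R4).

**Definition 5.1.** Regard a CTL formula $\phi$ as a disjunction, possibly with a single disjunct. For each exceptional disjunct $A[pUq]$, $\neg A[pUq]$ or $\neg E[pUq]$, append the disjunct $q$, $EG\neg q$ or $AG\neg q$, respectively. Call the result $\phi^+$, and put
$$\phi^*=\phi^+\wedge\phi^+ .$$

By Definition 2.2 and (1), each new disjunct implies an old one. So $\phi$, $\phi^+$ and $\phi^*$ hold at the same states of every KMTS. The new disjuncts are needed only for completeness.

### 5.1. Soundness

**Lemma 5.2.** *If $\mathit{Repair}(M,s,\phi,C)$ returns $M'$, then $M'\models C$.*

*Proof.* We claim that every output has either just passed a test of $C$, or is the unchanged output of a recursive call whose constraints include $C$. Since recursive calls are on proper subformulas, the lemma then follows by induction.

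An output under (R1) is tested. In Table 1, every way of returning ends with a test or with the output of such a call, unless no step is performed at all. That could happen only in $AX$(i), $EG$(ii) and $AF$, when there is no state to fix. But then $\phi$ held at $s$ on entry, and (R1) applied. ∎

**Theorem 5.3 (Soundness).** *Let $M$ be a KMTS, $s$ a state, $\phi$ any CTL formula and $C$ any set of constraints. If $\mathit{Repair}(M,s,\phi^*,C)$ returns $M'$, then $(M',s)\models\phi$ and $M'\models C$.*

*Proof.* If $\phi^*$ holds at $s$ in $M$, this is (R1). Otherwise, by Algorithm 4, $M'$ is the output of a call with constraints $C\cup\{(s,\phi^+)\}$. It satisfies them by Lemma 5.2. ∎

Doubling the formula discards no correct repair. If the first call of Algorithm 4 produces a model of $\phi^+$, the second call returns that model unchanged, by (R1) and Lemma 5.2.

### 5.2. Semi-completeness

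The failure in Proposition 4.1 cannot occur when the arguments of an operator are literals, because their truth does not depend on transitions.

**Lemma 5.4.** *Let $\theta$ be basic. Every call $\mathit{Repair}(M,s,\theta,C)$ terminates, and any model it returns satisfies $\theta$ at $s$. If $C=\emptyset$, it returns a model.*

*Proof.* This is clear under (R1) and for literals. In the other cases, a successful fix$(t,a)$ makes $t$ an $a$-state and changes nothing but the label of $t$. So no step destroys an $a$-state. This includes the case $E[aUb]$, where $b$ is fixed only at a new state.

*Termination.* Each round of the $AF$ loop turns one more state of $M$ into an $a$-state. All other loops scan finite sets.

*Correctness.* Since $a$-states persist, Table 1 shows that every finished attempt leaves what Definition 2.2 requires:

- for $EX$, a must-transition from $s$ to an $a$-state;
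- for $EF$, a must-path from $s$ to an $a$-state;
- for $EG$, an infinite must-path of $a$-states from $s$;
- for $EU$, a must-path from $s$ of $a$-states followed by a $b$-state;
- for $AX$ and $AG$, only $a$-states among the may-successors and the may-reachable states, respectively;
- for $AF$, no infinite may-path from $s$ without an $a$-state, as this is the exit condition of the loop.

*Success.* If $C=\emptyset$, no test fails, and so no call on a literal fails. The $AG$ and $AF$ functions therefore return. The others finish the first attempt they make, and an attempt is always available: $AX$(i), $EX$(i) or (iii), $EG$(iii), $EF$(iii), $EU$(ii). ∎

**Corollary 5.5.** *Let $\phi$ be built from constants and basic formulas by $\wedge$ and $\vee$. Any model returned by $\mathit{Repair}(M,s,\phi,C)$ satisfies $\phi$ at $s$.*

*Proof.* We use induction on $\phi$. Calls under (R1) and calls on constants are immediate, and Lemma 5.4 covers basic formulas. The output for a disjunction is an output for one disjunct. The output for a conjunction satisfies the conjunct repaired second by induction, and the other by Lemma 5.2. ∎

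**Theorem 5.6 (Completeness).** *Let $\phi$ be a conjunction-free mr-CTL formula that holds at some state of some KMTS, and let $(M,s)\not\models\phi$. Then $\mathit{Repair}(M,s,\phi^*,\emptyset)$ returns a model satisfying $\phi$ at $s$. If $\phi$ has no exceptional disjunct, so does $\mathit{Repair}(M,s,\phi,\emptyset)$.*

*Proof.* By hypothesis, no disjunct of $\phi$ is *true* and not all are *false*. So $\phi^+$ has a basic disjunct.

Consider a call on $\phi^+$, with any constraints, at a state where $\phi^+$ does not hold. It calls $\mathit{Repair}$ on every disjunct, with the same model and constraints. These calls terminate: by Lemma 5.4 for basic disjuncts, by (R3) for $A[pUq]$, and by immediate failure for the rest. The call on $\phi^+$ returns one of their outputs, provided there is one.

By Lemma 5.4, $\mathit{Repair}(M,s,\phi^+,\emptyset)$ therefore returns some $M_1$. Either $(M_1,s)\models\phi^+$, or $M_1$ came from a disjunct $A[pUq]$. If there is no exceptional disjunct, then $\phi^+=\phi$ and the first alternative holds. This proves the last assertion.

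On $\phi^*$, each of the two orders in Algorithm 4 computes such an $M_1$ and then calls $\mathit{Repair}(M_1,s,\phi^+,\{(s,\phi^+)\})$. If $(M_1,s)\models\phi^+$, this call returns $M_1$ by (R1). Otherwise $M_1$ came from some $A[pUq]$, so $q$ is a disjunct of $\phi^+$. Labeling $s$ with $q$ satisfies the constraint, so the call on that disjunct succeeds. In both cases a model is returned, and it satisfies $\phi$ at $s$ by Theorem 5.3. ∎

The restriction on conjunction cannot be dropped. For the formula of Proposition 4.3 we have $\phi^+=\phi$, so on $\phi^*$ both first calls of Algorithm 4 fail.

### 5.3. Application

We return to $M_0$ and $\phi=EX\,AXp$, for which $\phi^*=\phi\wedge\phi$. The first call produces the incorrect model of Proposition 4.1. The second call finds no $AXp$-state there, so it repairs $AXp$ at a must-successor of $s$. Whichever successor is chosen, Algorithm 7 labels $s$ with $p$. Now both states satisfy $p$, the constraint $(s,\phi)$ passes its test, and a correct model is returned.

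## 6. Related Work

The closest work is [6], which extends the conference paper [7]. The algorithm, its constraint mechanism and the fragment *mr*-CTL are due to those authors. Lemma 5.2 is the valid half of their Lemma 6.1. They treat the two halves in a joint induction, whereas we prove this half alone and without assuming $M\models C$. Our counterexamples concern the pseudocode of [6], and we make no claim about the prototype reported there. We know of no earlier refutation or correction of the two theorems.

Zhang and Ding [9] gave an earlier recursive algorithm for updating ordinary Kripke structures. Carrillo and Rosenblueth [4, 5] pointed out the general obstacle for such algorithms: a transition added for an existential subformula can falsify a universal one, and dually for deletions. Proposition 4.1 is an instance of their observation. They overcome the obstacle with a different algorithm, based on *protections*. Attie, Dak Al Bab and Sakr [1] obtain a sound and complete method for repair by deletion, through a reduction to Boolean satisfiability.

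Obtaining soundness by checking the output is a standard idea; see Blum and Kannan [2]. In model repair, Buccafurri, Eiter, Gottlob and Leone [3] already verified candidate repairs by model checking. What Theorem 5.3 adds is that *AbstractRepair* contains such a check, and that repeating the formula activates it.

## 7. Conclusions

The soundness and semi-completeness theorems of [6] are false as published. Under (R1)–(R4), replacing the input $\phi$ by the equivalent formula $\phi^*$ restores soundness for all of CTL and completeness for conjunction-free *mr*-CTL. The proofs rest on two facts: every output has passed the constraint test, and the truth of a literal does not depend on transitions.

We have not addressed minimality of the repairs, running time, or termination on nested formulas, none of which is part of the two theorems. Our construction also bypasses the faulty function for $A[aUb]$ without mending it. An implementation that aims at small repairs should replace that function.

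## References

1. P. C. Attie, K. Dak Al Bab and M. Sakr. Model and program repair via SAT solving. *ACM Transactions on Embedded Computing Systems*, 17(2), Article 32, 2018.
2. M. Blum and S. Kannan. Designing programs that check their work. *Journal of the ACM*, 42(1):269–291, 1995.
3. F. Buccafurri, T. Eiter, G. Gottlob and N. Leone. Enhancing model checking in verification by AI techniques. *Artificial Intelligence*, 112:57–104, 1999.
4. M. Carrillo and D. A. Rosenblueth. Nondeterministic update of CTL models by preserving satisfaction through protections. In *ATVA 2011*, LNCS 6996, pages 60–74. Springer, 2011.
5. M. Carrillo and D. A. Rosenblueth. CTL update of Kripke models through protections. *Artificial Intelligence*, 211:51–74, 2014.
6. G. Chatzieleftheriou, B. Bonakdarpour, P. Katsaros and S. A. Smolka. Abstract model repair. *Logical Methods in Computer Science*, 11(3:11):1–43, 2015. arXiv:1506.06165.
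7. G. Chatzieleftheriou, B. Bonakdarpour, S. A. Smolka and P. Katsaros. Abstract model repair. In *NASA Formal Methods 2012*, pages 341–355. Springer, 2012.
8. M. Huth, R. Jagadeesan and D. A. Schmidt. Modal transition systems: a foundation for three-valued program analysis. In *ESOP 2001*, pages 155–169. Springer, 2001.
9. Y. Zhang and Y. Ding. CTL model update for system modifications. *Journal of Artificial Intelligence Research*, 31:113–155, 2008.
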